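# Looped Transformers as Eigenvalue Solvers: A Quantitative Abel–Ruffini Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the accuracy with which a looped transformer can compute eigenvalues. Any computation with $s$ arithmetic operations, comparisons, exponentials and logarithms has worst-case error at least $2^{-2^{O(s^4)}}$ on the top eigenvalue of symmetric $3\times3$ matrices with a constant spectral gap. The constants of the computation may be arbitrary real numbers, so the bound covers transformers with softmax attention, layer normalization and unrestricted weights. If the arctangent and a bounded-range sine are added, the same bound holds for $5\times5$ matrices. Both dimensions are the smallest possible. Since one looped attention layer converges doubly exponentially, the optimal number of loops for accuracy $\epsilon$ is $(\log\log(1/\epsilon))^{\Theta(1)}$. The lower bound follows from an approximate Abel–Ruffini theorem, which applies to every polynomial equation with integer coefficients that has no solution by radicals.

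## 1 Introduction

Transformers can be programmed to run numerical algorithms at inference time. Giannou et al. (2023) hardcode a shallow transformer, feed its output back to its input, and obtain a computer with a calculator and a small linear algebra library.

Their routines are of two kinds. Multiplication reaches every accuracy at a fixed size, because the softmax can be linearized by taking some weights very small and others very large. The dominant eigenvector is instead found by power iteration, which takes $O(\log(1/\epsilon))$ iterations (their Lemma 13).

Could a better choice of weights remove this loop? The question becomes harder when the architecture is enlarged. Layer normalization supplies division and square roots, softplus supplies a logarithm, and Giannou et al. suggest adding trigonometric functions to their calculator. Galois theory rules out exact formulas, but it does not address a formula whose constants diverge as $\epsilon\to0$. That is precisely how attention multiplies.

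**Our Contributions:** We show that the loop cannot be removed, even when all these functions are available exactly, and we determine the number of loops up to a polynomial.

**Theorem 1 (Informal).** *If a polynomial equation with a parameter has no solution by radicals, then $s$ calculator operations cannot solve it with error below $2^{-2^{O(s^4)}}$ (see Sec. 6). A looped transformer of fixed size, with arbitrary weights, needs $\Omega((\log\log(1/\epsilon))^{1/4})$ loops to compute the top eigenvalue of a gapped symmetric $3\times3$ matrix, and $O(\log\log(1/\epsilon))$ loops suffice (see Sec. 7).*

| Dimension | Arithmetic, comparisons, exp, log | Also arctan and bounded sine |
|---|---|---|
| $d\le2$ | $O(1)$ | $O(1)$ |
| $d=3,4$ | $(\log\log\frac1\epsilon)^{\Theta(1)}$ | $O(1)$ |
| $d\ge5$ | $(\log\log\frac1\epsilon)^{\Theta(1)}$ | $(\log\log\frac1\epsilon)^{\Theta(1)}$ |

*Table 1: Operations needed for the top eigenvalue of a gapped symmetric matrix of fixed dimension. The $O(1)$ entries are the classical exact formulas. The lower bounds are Theorem 3, and the remaining upper bounds are Lemma 7.*

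The lower bounds are the contribution of this paper. They concern the total number of operations, and we do not close the gap between the exponents $1/4$ and $1$.

## 2 Prior Work

In Fu et al. (2023) and Giannou et al. (2024), the authors emulate Newton's iteration with $O(\log\log(1/\epsilon))$ layers. Lower bounds of this order are known when the operations are rational. Renegar (1987) proves one for root finding, and Tang and Townsend (2026) prove one for rational networks. These arguments bound the degree of the computed function, so they do not apply once an exponential is present.

In Karpinski and Macintyre (1997) and Dooley et al. (2026), the bounds of Khovanskii (1991) are applied to networks and transformers with arbitrary real weights. They limit VC dimension and the number of oscillations. Our hard functions are monotone and analytic, so they do not conflict with such limits. In Saha et al. (2026), exponential and logarithm gates are shown not to help in the *exact* computation of low-degree polynomials.

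The exact version of our theorem is classical (Ritt, 1948; Khovanskii, 2014). It does not imply the approximate version, because classes of fixed-size networks are not closed under limits (Petersen et al., 2021). Indeed, Yarotsky (2021) shows that a fixed architecture with $\arcsin$ and an unrestricted sine approximates every continuous function. Our restriction on the sine is therefore necessary. For the model below, we know of no earlier lower bound for eigenvalues that grows with $1/\epsilon$.

Our proof borrows several ideas. Describing diverging constants by Puiseux series is standard in border complexity (Bürgisser et al., 1997). Lemma 1 is Khovanskii's argument with two degrees tracked separately. Lemma 2 is a form of Borel's growth lemma. Lemma 3 follows the principle that counting zeros controls Taylor coefficients (Roytwarf and Yomdin, 1997). The treatment of logarithms in Lemma 4 is an effective relative of the valuation inequality of Wilkie (1996).

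## 3 Preliminaries

**Calculator programs.** We prove the lower bound in the following model.

**Definition 1.** A *basic program* of size $s$ is a list of $s$ instructions. Each is a real constant, or applies one of
$$u+v,\quad uv,\quad 1/u,\quad \exp u,\quad \log u,\quad \operatorname{sign}u$$
to inputs or earlier values. A *trigonometric program* may also use $\arctan u$, and $\sin u$ for $|u|\le1$. The output is the last value. It is undefined if some instruction leaves its domain.

**The transformer architecture.** An attention layer computes
$$\mathbf X\mapsto \mathbf X+\sum_h \mathbf V_h\mathbf X\,\operatorname{softmax}(\mathbf X^\top\mathbf K_h^\top\mathbf Q_h\mathbf X),$$
with the softmax taken by columns, and is followed by a feedforward layer. This is a basic program whose size is polynomial in the dimensions of the layer and the number of tokens. The activation may be ReLU, sigmoid, SiLU, softplus or the tanh form of GELU. Hard attention, masks and layer normalization are also allowed.

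**The loop and the input sequence.** Looping a fixed architecture $T$ times on a fixed number of tokens gives a program of size $O(T)$. Weights, temperatures, positional encodings and the commands in the prompt are all constants of this program. They may depend on $\epsilon$, and the weights may change between loops.

**Solvability.** Put $\Bbbk=\mathbb R$ for basic programs and $\Bbbk=\mathbb C$ for trigonometric programs. Let $\mathcal M_\xi$ be the field of convergent Laurent series at $\xi\in\mathbb R$ with coefficients in $\Bbbk$.

**Definition 2.** Let $P\in\mathbb Z[x,z]$ have positive degree in $z$. It is *solvable at $\xi$* if it has a root $z$ in the last of a chain of fields
$$\Bbbk(x)=k_0\subset\dots\subset k_N\subset\mathcal M_\xi,$$
where each $k_{j+1}$ is obtained by adjoining an element that has a power in $k_j$.

For $\Bbbk=\mathbb R$ this is solvability by *real* radicals.

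**Two facts from real algebraic geometry.** We use the following without proof.

- **(Gap)** Let $A\subset\mathbb R$ be defined by existentially quantifying $k$ real variables in a system of at most $2^b$ polynomial equations and inequalities. Suppose the degrees are at most $e\ge2$ and the coefficients are integers of at most $b$ bits. If $\inf A>0$, then $\inf A\ge2^{-be^{O(k)}}$. This is quantifier elimination (Basu et al., 2006, Theorem 14.16) followed by Cauchy's root bound.
- **(Selection)** A semialgebraic family of nonempty sets $A_t\subset\mathbb R^k$, $t>0$, has a selection $\mathbf p(t)\in A_t$ whose coordinates are convergent Puiseux series for small $t$ (Bochnak et al., 1998).

Throughout, $[x^k]G$ is a Taylor coefficient at $0$, and $\|\cdot\|$ is the maximum norm on vectors.

## 4 Building Blocks towards a Lower Bound

### 4.1 Towers and their oscillations

We use one normal form for exponentials and logarithms.

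**Definition 3.** A *tower* of length $q\ge1$ and degree $D\ge1$ has $q$ gates, each an *exp gate* or a *log gate*. Its data are polynomials $U_1,\dots,U_q$ of degree at most $D$, and a lower triangular rational matrix $\Pi$ with $\Pi_{ii}=1$ at log gates. Its values are power series $f_i(x)$ with $f_i(0)=0$ such that, with
$$\ell=\Pi f,\qquad E_i=\exp\ell_i,$$
we have
$$U_i(x,f_{<i},E_{<i})=\begin{cases}f_i&\text{at an exp gate,}\\E_i&\text{at a log gate.}\end{cases}\tag{1}$$
An *expression* is a polynomial of degree at most $D$ in $x,f,E$.

Programs will give towers with $\Pi=\mathrm{Id}$. Changing $\Pi$ will let us switch exponentials off.

**Lemma 1 (`oscillation`).** *Let $x,\lambda_1,\dots,\lambda_q$ be complex affine functions of $\theta$ on an open real interval. Let $f_i,E_i$ be complex-valued analytic functions of $\theta$ that satisfy (1), where now $\ell=\Pi f+\lambda$ and $E_i=\exp\ell_i$. Assume $|\operatorname{Im}\ell_i|<\pi$ at exp gates. Let $Q$ be a complex polynomial of degree at most $a\ge1$ in $x$ and at most $b\ge1$ in $(f,E,E^{-1})$. Then $\operatorname{Re}Q$ has at most*
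$$a\,(2^qDb)^{C_0q}$$
*sign changes, where $C_0$ is an absolute integer constant.*

The proof is in Appendix A.1. It is important that the bound is linear in $a$. We fix
$$B_0=D(2^qD^2)^{C_0q},\qquad B=2B_0+4.$$

### 4.2 Derivatives at a typical input

**Lemma 2 (`growth`).** *Let $\psi$ be real analytic on an interval, and suppose each of $\psi',\dots,\psi^{(m)}$ has at most $Z$ sign changes. For $M_0\ge1$, outside a set of measure at most $8m^2(Z+1)/M_0$,*
$$|\psi^{(k)}|\le(2M_0)^{2m}(1+|\psi|)^{3/2}\qquad(0\le k\le m).$$

*Proof.* Put $\eta=1/(4m)$. For $k<m$, the function $\psi^{(k)}$ has at most $Z+1$ monotone pieces, so
$$\int\frac{|\psi^{(k+1)}|}{(1+|\psi^{(k)}|)^{1+\eta}}\le\frac{2(Z+1)}{\eta}=8m(Z+1).$$
By Markov's inequality, outside a set of the stated measure,
$$1+|\psi^{(k+1)}|\le2M_0(1+|\psi^{(k)}|)^{1+\eta}\quad\text{for all }k<m.$$
Iterate, using $(1+\eta)^m<3/2$. ∎

### 4.3 Towers with diverging weights

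Let $\mathbb K$ be the field of convergent Puiseux series in $t$ over $\Bbbk$. We write $\operatorname{ord}$ for the smallest exponent of $t$, with $\operatorname{ord}0=\infty$. Positive order means convergence to zero as $t\to0^+$.

Let $\mathcal B\subset\mathbb K[[x]]$ consist of the products of a rational power of $t$ and a convergent power series in $(x,t^{1/N})$, for some $N$. A nonzero $G\in\mathcal B$ has the form
$$G=t^ag(x)+\text{higher powers of }t,\qquad g\ne0.$$
We call $g$ its *leading coefficient* and put $\operatorname{ord}G=a$. Equivalently, $\operatorname{ord}G=\min_k\operatorname{ord}[x^k]G$.

A tower over $\mathbb K$ is *tame* if $f_i,E_i\in\mathcal B$ and $\operatorname{ord}\ell_i\ge0$ for all $i$. The coefficients of the $U_i$ may still diverge.

**Lemma 3 (`truncation`).**

*(a) Let $G$ be an expression in a tame tower, and let $R\in\mathbb K[x]$ have degree at most $j$, where $j\ge1$. Then*
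$$\operatorname{ord}(G-R)=\min_{k\le Bj}\operatorname{ord}[x^k](G-R).$$

*(b) A tower is tame if $\operatorname{ord}[x^k]\ell_i\ge0$ for all $i$ and all $k\le B$.*

*Proof.* (a) Assume $G\ne R$, and write the leading coefficient of $G-R$ as $cx^\mu(1+O(x))$ with $c\neq0$. It suffices to show $\mu\le Bj$.

Put $x=r(1+\mathrm i\theta)$ for $\theta\in(-1,1)$, with $r>0$ small. There are at least $\mu/2-1$ points where $x^\mu$ is real, and its signs alternate along them. For small $t>0$, the function $\operatorname{Re}((G-R)/c)$ has the same signs at these points.

Tameness and $\ell_i(0)=0$ give $|\ell_i|<1$ on the segment when $r$ and $t$ are small. Lemma 1 yields $\mu/2-2\le jB_0$, so $\mu\le Bj$.

(b) Suppose the gates before $i$ are tame. At an exp gate, $f_i$ and $\ell_i$ are expressions in those gates. Part (a) gives $\operatorname{ord}\ell_i\ge0$, and hence $E_i\in\mathcal B$.

At a log gate, $E_i$ is an expression in the earlier gates. Its coefficients through degree $B$ have nonnegative order, because $E_i=\exp\ell_i$. Part (a) gives $\operatorname{ord}E_i\ge0$. Since $E_i(0)=1$, its logarithm $\ell_i$ lies in $\mathcal B$ and has nonnegative order. Then $f_i\in\mathcal B$ because $\Pi_{ii}=1$. ∎

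## 5 Removing the Fast Exponentials

### 5.1 `freeze`: Eliminating one scale

With unrestricted weights a tower need not be tame. It may contain $e^{Nx}$ or $\exp(e^{Nx})$ with $N\to\infty$, and these may cancel later in the computation. We will replace the fastest exponentials by constants while preserving the slowly varying values. This requires the following condition, which Lemma 2 will supply at most inputs.

**Definition 4.** A tower over $\mathbb K$ is *$(m,H)$-regular* if, for all $n\in\mathbb Z^q$ with $\|n\|\le H$,
$$\operatorname{ord}[x^k](n\cdot\ell)\ \ge\ \tfrac32\min\{0,\operatorname{ord}[x](n\cdot\ell)\}\qquad(1\le k\le m).\tag{2}$$

Set $h_0=1$, $h_{\nu+1}=2B(qh_\nu)^{2q}$, and $H_*=2qh_q$.

**Lemma 4 (`freeze`).** *Let $m,H\ge1$. Consider a $(B(m+1),H_*H)$-regular tower with*
$$\rho:=-\min_i\operatorname{ord}[x]\ell_i>0.$$
*There is a tower $(f^\circ,E^\circ)$ with the same polynomials $U_i$, whose matrix $\Pi^\circ$ has more zero rows than $\Pi$, such that:*

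1. *If an expression $G$ has $\operatorname{ord}[x^k]G\ge-3\rho/2$ for $k\le B(m+1)$, then its value $G^\circ$ on the new tower has $\operatorname{ord}[x^k](G^\circ-G)>0$ for $k\le m$.*
2. *The new tower is $(m,H)$-regular.*

**Why is regularity needed?** The gate $\log(1+Nx)$ is also fast near $0$. It cannot be replaced by a constant, because exponentiating it recovers $x$. Condition (2) excludes such nearby singularities. It ranges over integer combinations because a singularity can hide behind a faster term, as in $\log(e^{N'x}(1+Nx))$ with $N'\gg N$.

*Proof of Lemma 4.*

**Step 1 - Zoom in.** Substitute $x=t^\rho y$. Orders of series now refer to the variable $y$. Every $[y]\ell_i$ has nonnegative order, and at least one has order zero. By (2),
$$\operatorname{ord}[y^k]\ell_i\ge(k-\tfrac32)\rho>0\qquad(2\le k\le B).$$
Lemma 3(b) shows that the tower is tame in $y$. Lemma 3(a) then gives a nonzero $c\in\Bbbk^q$ with
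$$\operatorname{ord}(\ell_i-c_iy)>0\quad\text{for all }i.\tag{3}$$

**Step 2 - Select the relations.** Call $n\in\mathbb Z^q$ a *relation* if $n\cdot c=0$. Let $\Lambda_\nu$ be the rational span of the relations of norm at most $h_\nu$. These spaces increase and have dimension below $q$. Hence $\Lambda:=\Lambda_\nu=\Lambda_{\nu+1}$ for some $\nu<q$. Put $h=(qh_\nu)^q$. Then
$$\text{every relation of norm at most }2Bh^2\text{ lies in }\Lambda.\tag{4}$$

Let $e_1,\dots,e_q$ be the standard basis, and let $S$ be the set of $i$ with $e_i\notin\Lambda+\operatorname{span}(e_1,\dots,e_{i-1})$. The vectors $e_i$, $i\in S$, form a basis of $\mathbb Q^q/\Lambda$. So there is a unique $\alpha_i\in\mathbb Q^q$ supported on $S$ with $e_i-\alpha_i\in\Lambda$. It is supported on indices at most $i$, and $\alpha_i\cdot c=c_i$.

Apply Cramer's rule to a basis of $\Lambda$ consisting of relations of norm at most $h_\nu$. It gives an integer $1\le\Delta\le h$ such that every $\Delta\alpha_i$ is an integer vector of norm at most $h$.

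Let $\alpha$ be the matrix with rows $\alpha_i$, and put
$$\Pi^\circ=(\mathrm{Id}-\alpha)\Pi.$$
This matrix is lower triangular, and $\Pi^\circ_{ii}=\Pi_{ii}$ for $i\notin S$. Its rows in $S$ are zero. If row $i$ of $\Pi$ is zero, then $e_i$ is a relation, so $i\notin S$ and $\alpha_i=0$, and the row stays zero. Since $S\ne\emptyset$, the number of zero rows increases. By (3),
$$\operatorname{ord}(\Pi^\circ f)_i=\operatorname{ord}(\ell_i-\alpha_i\cdot\ell)>0.\tag{5}$$

**Step 3 - Give the fast exponentials their own variables.** Introduce variables $w_l$ for $l\in S$. Consider series $\sum_at^ag_a(y,w)$ in which each $g_a$ is a finite sum
$$\sum_\beta p_\beta(y)e^{\beta\cdot w},\qquad p_\beta\in\Bbbk[y],\quad\beta\in\Delta^{-1}\mathbb Z^S.$$
We require that, up to a power of $t$, the series be holomorphic in $(y,w,t^{1/N})$ near $\mathbb C^{1+|S|}\times\{0\}$, for some $N$. These series form a ring $\mathcal L$. It contains $\exp u$ and $\log(1+u)$ whenever it contains $u$ and $\operatorname{ord}u>0$. Let $\sigma$ be the substitution $w_l=\ell_l$.

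We will construct *lifts* $\hat f_i,\hat E_i\in\mathcal L$ that involve only the $w_l$ with $l\le i$, satisfy (1), and obey
$$\sigma\hat f_i=f_i,\qquad\hat E_i=\exp\big(\alpha_i\cdot w+(\Pi^\circ\hat f)_i\big),\qquad\operatorname{ord}(\Pi^\circ\hat f)_i>0.\tag{6}$$
These conditions imply $\sigma\hat E_i=E_i$. We will also show that no log gate belongs to $S$.

Suppose all this has been done for an initial segment of the gates. Let $G$ be an expression in those gates, let $\hat G$ be the same polynomial in the lifts, and let $R\in\mathbb K[y]$.

*Claim. The exponents $\beta$ in the leading coefficient of $\hat G-R$ satisfy $\|\beta\|\le Bh$ and have distinct values $\beta\cdot c$. Moreover,*
$$\operatorname{ord}(\hat G-R)=\operatorname{ord}(G-R).\tag{7}$$

We may assume $\hat G\ne R$. Let $g$ be the leading coefficient. Fix $l\in S$, and let $b$ be a value of $\beta_l$ of largest modulus that occurs in $g$. Suppose $b\ne0$.

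Fix real values of $y$ and of the other $w$ variables at which the coefficient of $e^{bw_l}$ in $g$ is a number $\kappa\ne0$. Put $w_l=w_*+\mathrm i\theta/h$ for $\theta\in(-1,1)$. Choose $w_*$ real with $bw_*$ so large that this term exceeds twice the sum of the moduli of the others.

The sign of $\operatorname{Re}(g/\kappa)$ alternates along the points with $b\theta/h\in\pi\mathbb Z$. For small $t$, the function $\operatorname{Re}((\hat G-R)/\kappa)$ therefore has at least $|b|/(2h)-2$ sign changes. The exponents in (6) have imaginary parts of modulus at most $1+o(1)$, and $R$ is constant in $\theta$. Lemma 1, with matrix $\Pi^\circ$ and $\lambda_i=\alpha_i\cdot w$, gives $|b|/(2h)-2\le B_0$. Thus $|b|\le Bh$.

If two exponents satisfy $\beta\cdot c=\beta'\cdot c$, then $\Delta(\beta-\beta')$ lies in $\Lambda$ by (4). It is supported on $S$, so it is zero.

Exponentials with distinct frequencies are linearly independent over $\Bbbk[y]$. Hence $\sum_\beta p_\beta(y)e^{(\beta\cdot c)y}\ne0$. By (3), this is the coefficient of $t^0$ in $\sigma g$. So $\sigma$ preserves the order of $\hat G-R$, which proves the claim.

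**Step 4 - Lift the gates in order.** At an exp gate $i$, define $\hat f_i$ by (1). Then $(\Pi^\circ\hat f)_i$ is an expression in the earlier lifts. It has positive order by (5) and (7). We can therefore define $\hat E_i$ by (6).

At a log gate $i$, define $\hat E_i$ by (1). By (3), $E_i$ has order zero and leading coefficient $e^{c_iy}$. By the claim, $\hat E_i$ has order zero, and its leading coefficient satisfies
$$\sum_\beta p_\beta(y)e^{(\beta\cdot c)y}=e^{c_iy}$$
with distinct frequencies on the left. So this leading coefficient is a single term $e^{\beta\cdot w}$ with $\beta\cdot c=c_i$. Here $\beta$ is supported on the elements of $S$ below $i$.

The relation $\Delta(e_i-\beta)$ has norm at most $Bh^2$, so it lies in $\Lambda$. Hence $i\notin S$, $\beta=\alpha_i$ and $\Pi^\circ_{ii}=1$. Define $\hat f_i$ by
$$(\Pi^\circ\hat f)_i=\log\big(e^{-\alpha_i\cdot w}\hat E_i\big).$$
The right side has positive order, and $\sigma$ sends it to $\ell_i-\alpha_i\cdot\ell=(\Pi^\circ f)_i$. Thus $\sigma\hat f_i=f_i$, and (6) holds.

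**Step 5 - Freeze.** Put $f^\circ=\hat f|_{w=0}$ and $E^\circ=\hat E|_{w=0}$. Since $\ell(0)=0$, we have $f^\circ(0)=f(0)=0$. By (1) and (6), these series form a tower with matrix $\Pi^\circ$.

Let $G$ be as in part 1, and let $R$ be its Taylor polynomial of degree $m+1$ in $y$. Lemma 3(a) gives $\operatorname{ord}(G-R)\ge(m+\frac12)\rho$. By (7) the same bound holds for $\hat G-R$, hence for $G^\circ-R$, and hence for $G^\circ-G$. Returning to the variable $x$,
$$\operatorname{ord}[x^k](G^\circ-G)\ge(m+\tfrac12-k)\rho>0\qquad(k\le m).$$

For part 2, let $\|n\|\le H$ and put $n'=\Delta(\mathrm{Id}-\alpha)^\top n$. This is an integer vector of norm at most $(q+1)hH\le H_*H$. The expression $G=n'\cdot\Pi f$ satisfies (2), and therefore also the hypothesis of part 1. Its frozen value is $G^\circ=\Delta\,n\cdot\ell^\circ$. Condition (2) is unchanged by adding terms of positive order or by dividing by $\Delta$. ∎

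### 5.2 Limits of regular towers

Let $\mathcal E$ be the smallest subfield of $\mathcal M_0$ that contains $\Bbbk(x)$, and that contains $\exp u$ and $\log(1+u)$ for each of its analytic elements $u$ with $u(0)=0$. The next lemma is classical in substance. We prove it in Appendix A.2.

**Lemma 5.** *Every element of $\mathcal E$ that is algebraic over $\Bbbk(x)$ lies in a chain of radical extensions of $\Bbbk(x)$ inside $\mathcal M_0$.*

Set $m_0=B$ and $m_{j+1}=B(m_j+1)$.

**Lemma 6 (`limit`).** *Let $x_0\in\mathbb K$ tend to $\xi\in\mathbb R$ as $t\to0$. Let $F$ and $G=P(x_0+x,F)$ be expressions in an $(m_q,H_*^q)$-regular tower. If $\operatorname{ord}[x^k]G>0$ for all $k\le m_q$, then $P$ is solvable at $\xi$.*

*Proof.* Apply Lemma 4 as long as some $[x]\ell_i$ has negative order. Each application adds a zero row, so there are at most $q$ of them. The polynomials defining $F$ and $G$ do not change.

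We arrive at a $(B,1)$-regular tower with $\operatorname{ord}[x]\ell_i\ge0$ for all $i$, and with $\operatorname{ord}[x^k]G>0$ for $k\le B$. By (2) and Lemma 3, this tower is tame and $\operatorname{ord}G>0$.

If $\operatorname{ord}F<0$, the highest power of $F$ would give $G$ negative order. Thus $\operatorname{ord}F\ge0$, and the coefficient $\bar F$ of $t^0$ in $F$ satisfies $P(\xi+x,\bar F)=0$.

Every coefficient of a power of $t$ in $f_i$ or $E_i$ belongs to $\mathcal E$. This follows by induction on $i$. With bars denoting coefficients of $t^0$, expand
$$E_i=e^{\bar\ell_i}\exp(\ell_i-\bar\ell_i)\qquad\text{or}\qquad\ell_i=\log\bar E_i+\log(E_i/\bar E_i),$$
according to the type of the gate. Hence $\bar F\in\mathcal E$, and Lemma 5 applies. ∎

## 6 A Lower Bound for the Calculator

**Theorem 2 (Approximate Abel–Ruffini).** *Let $I$ be a compact interval with rational endpoints, and suppose $P\in\mathbb Z[x,z]$ is solvable at no point of $I$. There is a constant $C=C(P,I)$ with the following property. For every program of size $s$, with output $F$, and every $\delta\in(0,1]$, the set*
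$$\Big\{x\in I:\ F(x)\text{ is defined and }|P(x,F(x))|\le(\delta/2)^{2^{Cs^4}}\Big\}$$
*has measure at most $\delta$.*

Solvability is taken over $\mathbb R$ for basic programs and over $\mathbb C$ for trigonometric programs.

**Is the hypothesis necessary?** If $P$ is solvable over $\mathbb R$ at an interior point of $I$, a fixed basic program computes a root exactly on a small interval, and the conclusion fails. For basic programs, then, either an exact formula exists locally or convergence is at best doubly exponential.

*Proof of Theorem 2.* Implicit constants may depend on $P$ and $I$.

**Step 1 - Write the program as a tower.** Consider an open interval on which all instructions are defined and analytic. Signs are constant there. Substitute
$$\frac1u=\pm e^{-\log(\pm u)},\qquad\sin u=\frac{e^{\mathrm iu}-e^{-\mathrm iu}}{2\mathrm i},\qquad\arctan u=\frac{\log(1+\mathrm iu)-\log(1-\mathrm iu)}{2\mathrm i}.$$
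This leaves $O(s)$ sums, products, exponentials, logarithms and constants in $\Bbbk$.

Choose a point $x_0$ of the interval and write the input as $x_0+x$.

- For an instruction $\exp u$, put $f_i=u-u(x_0)$. Its value is $e^{u(x_0)}E_i$.
- For an instruction $\log u$, put $E_i=u/u(x_0)$. Its value is $\log u(x_0)+f_i$.

We obtain a tower with $\Pi=\mathrm{Id}$ and $1\le q=O(s)$, after adding an unused gate if necessary. At exp gates, $|\operatorname{Im}\ell_i|\le2$ on the whole interval. The derivatives $f_i'$, as functions of the input, do not depend on the choice of $x_0$.

Collect $x_0$, the constants of the program and the two new constants of each gate into a vector $\mathbf p\in\Bbbk^{O(s)}$. Then $U_i$, $F$ and $G=P(x_0+x,F)$ are integer polynomials in $(\mathbf p,x,f,E)$ whose degrees and bit lengths are $2^{O(s)}$. Take $D=2^{O(s)}$ to bound these degrees.

Derivatives are computed by differentiating (1) and using $E_i'=E_if_i'$. Induction on $i$, and then on $k$, shows that the $k$th derivative of $f_i$, of $G$, or of any value of the program is an integer polynomial in $(\mathbf p,x,f,E,E^{-1})$. Its degree and bit length are at most $2^{O(s)}(k+1)^2$. Setting $x=0$, $f=0$, $E=1$ gives the derivative at $x_0$ as a polynomial in $\mathbf p$.

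**Step 2 - Remove the branches.** Start from the interior of $I$ and process the instructions in order. Before applying a unary instruction to $u$, cut each current interval at the isolated zeros of $u(1-u^2)$. On each resulting interval the instruction is either analytic or nowhere defined. Discard intervals of the second kind.

Between consecutive zeros the derivative of $u(1-u^2)$ changes sign. So Lemma 1, applied to the preceding instructions, allows $2^{O(s^2)}$ cuts per interval. At the end, $2^{O(s^3)}$ intervals cover the domain of $F$ in $I$, up to finitely many points. The integer polynomials of Step 1 are the same on all of them, since the signs are coordinates of $\mathbf p$.

**Step 3 - Discard the atypical inputs.** Put $m=m_q$ and $H=H_*^q$. The definitions give
$$B=2^{O(s^2)},\qquad m=2^{O(s^3)},\qquad\log H=2^{O(s^2)}.$$

Fix $\epsilon>0$. On each interval, apply Lemma 2 to $G/\epsilon$ and to the real and imaginary parts of $n\cdot f'$, for all integer vectors with $\|n\|\le H$. By Lemma 1 we may take $Z=2^{O(s^4)}$, independently of $n$ and $\epsilon$.

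Choose the integer $M_0$ so that the exceptional sets have total measure at most $\delta$. With $M=(2M_0)^{2m}$, we can arrange that $\log M\le2^{O(s^3)}\log(2/\delta)$.

At every remaining point $x_0$, each $\varphi=n\cdot f$ with $\|n\|\le H$ satisfies
$$|\varphi^{(k)}|^4\le128M^4(1+|\varphi'|^2)^3\qquad(1\le k\le m).\tag{8}$$
If also $|G|\le\epsilon$ at that point, then
$$|G^{(k)}|\le3M\epsilon\qquad(0\le k\le m).\tag{9}$$

**Step 4 - Show that there is a gap.** For $\eta>0$, let $A_\eta$ be the set of all $\mathbf p$ such that:

- $x_0\in I$;
- the equations (1) hold at $x=0$, $f=0$, $E=1$;
- the derivative polynomials of Step 1 satisfy (8), and $|G^{(k)}|^2\le\eta^2$ for $k\le m$.

We impose no transcendental relations among the coordinates of $\mathbf p$. So this is a semialgebraic family in $O(s)$ real variables. Let $\gamma=\inf\{\eta>0:A_\eta\ne\emptyset\}$.

Suppose $\gamma=0$. By (Selection) there is a vector of Puiseux series $\mathbf p(t)\in A_t$. The second condition lets us solve (1) gate by gate, which gives a tower over $\mathbb K$. Taking orders in (8) shows that this tower is $(m,H)$-regular. Also $\operatorname{ord}[x^k]G\ge1$ for $k\le m$, and $x_0(t)$ converges to a point of $I$. Lemma 6 now contradicts the hypothesis. Hence $\gamma>0$.

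**Step 5 - Bound the gap.** The polynomials defining $A_\eta$ have degree $2^{O(s^3)}$. Their bit lengths, and the logarithm of their number, are at most $2^{O(s^3)}\log(2/\delta)$. By (Gap),
$$\frac{\gamma}{3M}>(\delta/2)^{2^{Cs^4}}$$
for a suitable $C$. Neither $M$ nor $\gamma$ depends on $\epsilon$, so we may take $\epsilon$ equal to the right side.

A point kept in Step 3 with $|G|\le\epsilon$ would give an element of $A_{3M\epsilon}$, by (8) and (9). This is impossible because $3M\epsilon<\gamma$. ∎

## 7 Linear Algebra

Let $\mathcal G_d$ be the set of symmetric $d\times d$ matrices whose top eigenvalue lies in $[2/3,1]$ and whose other eigenvalues lie in $[0,1/3]$. These are easy instances for power iteration.

**How far can power iteration be improved?** We first give the lower bound.

**Theorem 3.** *There is an absolute constant $C$ such that a program of size $s$ has worst-case error at least $2^{-2^{Cs^4}}$ for the top eigenvalue on $\mathcal G_d$, if the program is basic and $d\ge3$, or if it is trigonometric and $d\ge5$. The same holds for the unit top eigenvector, up to sign.*

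*In particular, for $d\geq3$, a looped transformer of fixed size as in Section 3 needs $\Omega((\log\log(1/\epsilon))^{1/4})$ loops for accuracy $\epsilon$, whatever its weights and prompt.*

*Proof.* Padding with zeros reduces the claim to $d=3$ and $d=5$. Let $\mathbf A(x)$ be the adjacency matrix of the path on $d$ vertices, with its $(1,1)$ entry replaced by $x\in I=[10,11]$.

The top eigenvalue $\lambda(x)$ lies in $[x,x+1]$. The other eigenvalues lie in $[-2,2]$, by interlacing and because $\mathbf A(x)\succeq\mathbf A(0)$. Hence $(\mathbf A(x)+2\,\mathrm{Id})/14\in\mathcal G_d$.

The characteristic polynomial of $\mathbf A(x)$ is
$$P_d(x,z)=p_d(z)-x\,p_{d-1}(z),$$
where $p_0=1$, $p_1=z$ and $p_{k+1}=zp_k-p_{k-1}$. Consecutive $p_k$ are coprime and $P_d$ is linear in $x$. So $P_d$ is irreducible over $\mathbb C(x)$.

*The case $d=3$.* This is the classical *casus irreducibilis*. We have $P_3=z^3-2z-x(z^2-1)$, which takes the values $1$ and $-1$ at $z=-1$ and $z=1$. It therefore has three simple real roots for every real $x$, and it splits in the real field $\mathcal M_\xi$.

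Suppose a radical chain in $\mathcal M_\xi$ contains a root. Refine it into steps $k\subset k(\beta)$ of prime degree $p$ with $\beta^p\in k$, as in Appendix A.2. At the first step that contains a root, we must have $p=3$, and $k(\beta)$ is generated by that root. The splitting field over $k$ is normal, so it contains all conjugates of $\beta$. It then contains a primitive cube root of unity, which is impossible inside $\mathcal M_\xi$.

*The case $d=5$.* The specialization $P_5(0,z)=z(z^2-1)(z^2-3)$ is separable, and its Galois group over $\mathbb Q$ is generated by a transposition. So the Galois group of $P_5$ over $\mathbb Q(x)$ is transitive and contains a transposition, and it must be $S_5$. The group over $\mathbb C(x)$ is a nontrivial normal subgroup, so it contains $A_5$. Thus no root of $P_5$ is expressible by radicals over $\mathbb C(x)$.

In both cases Theorem 2 applies. If $|F-\lambda|\le\epsilon\le1$, then $|P_d(x,F)|=O(\epsilon)$. Taking $\delta=1/100$ proves the bound for the eigenvalue. An $\epsilon$-approximation $\mathbf b$ of a unit top eigenvector gives $\mathbf b^\top\mathbf A\mathbf b=\lambda+O(\epsilon)$ with $O(1)$ further instructions. ∎

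**Remark 1.** The error bound holds on 99% of the segment used in the proof. It therefore also applies to the mean squared error for uniformly random $x$.

**A doubly exponential iteration.** For the upper bound we combine the purification map of McWeeny (1960) with a version of the softmax linearization of Giannou et al. (2023).

**Lemma 7.** *For each $d$ there is an architecture with one attention layer, two tokens and no feedforward layer that has the following property. For every $T\ge2$, some choice of weights computes the top eigenvalue on $\mathcal G_d$ in $T$ loops with error at most $d\,(7/9)^{2^{T-2}}$.*

*Proof.* Let $\mathbf u=(1,\mathbf A,\mathbf Y,z)$, starting from $\mathbf Y=\mathbf A$ and $z=0$. Let $\Psi$ perform the simultaneous updates
$$\mathbf Y\leftarrow3\mathbf Y^2-2\mathbf Y^3,\qquad z\leftarrow\operatorname{tr}(\mathbf A\mathbf Y).$$
The map $\phi(b)=3b^2-2b^3$ is increasing on $[0,1]$. It satisfies $\phi(1/3)=7/27$, $\phi(b)\le3b^2$ and $\phi(1-b)=1-\phi(b)$. After $k\ge1$ steps, $\mathbf Y$ is thus within $\frac13(7/9)^{2^{k-1}}$ of the top eigenprojector in operator norm. After $T$ steps, the error in $z$ is at most a third of the stated bound.

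The map $\Psi$ is cubic and the first coordinate of $\mathbf u$ is $1$. So we can write
$$\Psi(\mathbf u)=\mathbf u+\sum_h(\mathbf u^\top\mathbf C_h\mathbf u)\,\mathbf D_h\mathbf u,$$
with one term for each monomial. Use the tokens $(\mathbf u,-\mathbf u)$, and heads with $\mathbf K_h^\top\mathbf Q_h=\kappa\mathbf C_h$ and $\mathbf V_h=\mathbf D_h/\kappa$. The first token becomes
$$\mathbf u+\sum_h\kappa^{-1}\tanh(\kappa\,\mathbf u^\top\mathbf C_h\mathbf u)\,\mathbf D_h\mathbf u,$$
and the second becomes its negative. As $\kappa\to0$, the $T$th iterate of this map converges to $\Psi^T$ uniformly on compact sets. Choose $\kappa$ small enough. ∎

## 8 Conclusion and Open Problems

A transformer of fixed size can multiply to any accuracy, but it cannot do the same for eigenvalues in dimension three. This remains true with exact division, roots, exponentials and logarithms. Adding the arctangent and a bounded sine moves the threshold to dimension five. The $O(\log(1/\epsilon))$ iterations of the power method can be reduced to $O(\log\log(1/\epsilon))$ loops, and no choice of weights goes below a fixed power of that number.

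Three questions remain open. The first is whether the exponent $1/4$ can be raised to $1$. Our proof loses a factor $s^2$ in the exponent from Khovanskii's bound, a factor $s$ from the number of scales, and a factor $s$ from quantifier elimination. The second is whether the theorem extends to activations defined by integrals, such as the exact GELU. The third is how far width can substitute for loops, since our bound controls only the total number of operations.

## A Omitted proofs

### A.1 Counting oscillations

Real analytic functions $g_1,\dots,g_r$ on an open interval $J$ form a *Pfaffian chain* of degree $\Gamma\ge2$ if $g_i'=\Phi_i(\theta,g_1,\dots,g_i)$ for polynomials $\Phi_i$ of degree at most $\Gamma$.

**Lemma 8.** *Let $a,b\ge\Gamma$. A polynomial of degree at most $a$ in $\theta$ and at most $b$ in the chain has at most $2^r3^{r(r+1)}ab^r$ sign changes on $J$.*

*Proof.* For $0\le k\le r$, consider square systems in the unknowns $(\theta,z_{k+1},\dots,z_r)\in J\times\mathbb R^{r-k}$ of the form
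$$Q_l(\theta,g_1(\theta),\dots,g_k(\theta),z_{k+1},\dots,z_r)=0.$$
Suppose the degrees $a_l$ of the $Q_l$ in $\theta$ sum to at most $a$, and their degrees $b_l$ in the other arguments sum to at most $b$. Let $N_k(a,b)$ be the supremum of the number of nondegenerate solutions.

The bihomogeneous Bézout theorem bounds the number of isolated solutions for $k=0$ by $\sum_la_l\prod_{l'\ne l}b_{l'}$. Hence $N_0(a,b)\le ab^r$. We show that
$$N_k(a,b)\le2N_{k-1}(3a,3b).\tag{10}$$

Take a finite set of nondegenerate solutions. Replace $g_k(\theta)$ by a new unknown $z_k$. The solutions become zeros of $\varphi=z_k-g_k(\theta)$ on the zero set $\mathcal C$ of the $Q_l$.

By Sard's theorem, a small change of the constant terms makes $0$ a regular value of both the old and the new system. The chosen solutions persist. Now $\mathcal C$ is a smooth curve on which all zeros of $\varphi$ are simple.

Enclose the chosen solutions in a compact ellipsoid inside $J\times\mathbb R^{r-k+1}$ whose boundary is transverse to $\mathcal C$. Within it, $\mathcal C$ consists of circles and arcs. Counting endpoints shows that there are at most $N_{k-1}(a+2,b+2)$ arcs.

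Let $W$ be the determinant whose rows are the differentials $dQ_l$ and the form
$$dz_k-\Phi_k(\theta,g_1,\dots,g_{k-1},z_k)\,d\theta.$$
Only its $\theta$ column involves the $\Phi_i$, so its two degrees are at most $a+\Gamma$ and $b+\Gamma$.

At a zero of $\varphi$, the value of $W$ is the derivative of $\varphi$ along the tangent field given by the cross product of the $dQ_l$. So $W$ has opposite signs at consecutive zeros on a component. For a sufficiently small regular value $\eta$ of $W|_{\mathcal C}$, there is a nondegenerate solution of $W=\eta$ between any two consecutive zeros. There are at most $N_{k-1}(3a,3b)$ such solutions. Adding one for each arc proves (10).

Iterating gives $N_r(a,b)\le2^r3^{r(r+1)}ab^r$. Finally, a function with $N$ sign changes takes each sufficiently small regular value at least $N$ times. ∎

*Proof of Lemma 1.* We build a chain in which the real and imaginary parts of $f_i,E_i,E_i^{-1}$ are polynomials of degree at most $4$.

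At an exp gate, write $\ell_i=u+\mathrm iv$ and append
$$\operatorname{Re}f_i,\quad\operatorname{Im}f_i,\quad e^{u},\quad e^{-u},\quad\psi=\tan(v/2),\quad\chi=(1+\psi^2)^{-1}.$$
The first two derivatives come from (1), and they determine $u'$ and $v'$. The remaining derivatives are $\pm e^{\pm u}u'$, $(1+\psi^2)v'/2$ and $-\chi\psi v'$. We have $E_i^{\pm1}=e^{\pm u}\chi(1\pm\mathrm i\psi)^2$.

At a log gate, append
$$\operatorname{Re}E_i,\quad\operatorname{Im}E_i,\quad|E_i|^{-2},\quad\operatorname{Re}f_i,\quad\operatorname{Im}f_i.$$
The first two derivatives again come from (1). The others follow from $E_i^{-1}=\overline{E_i}\,|E_i|^{-2}$ together with
$$(|E_i|^{-2})'=-|E_i|^{-4}(|E_i|^2)',\qquad f_i'=E_i'E_i^{-1}-\lambda_i'-\sum_{l<i}\Pi_{il}f_l'.$$

Each gate raises the degree of the chain by at most $4D+2$. So the chain has length at most $6q$ and degree at most $7qD$. Apply Lemma 8 with degrees $7qDa$ and $7qDb$. ∎

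### A.2 Algebraic elements of elementary fields

*Proof of Lemma 5.* The element lies in the last of a chain of differential fields $\Bbbk(x)=L_0\subset\dots\subset L_N\subset\mathcal M_0$. Here $L_{j+1}=L_j(g)$, with $g'=b$ or $g'=bg$ for some $b\in L_j$.

Suppose $g\neq0$ is algebraic over $L_j$, with minimal equation $g^n+a_1g^{n-1}+\dots+a_n=0$. Differentiate this equation and use minimality.

- If $g'=b$, we get $(ng+a_1)'=0$, so $g\in L_j$.
- If $g'=bg$, we get $a_n'=nba_n$. Then $g^n/a_n$ is constant, so $g^n\in L_j$.

After refining the chain, each step is transcendental or adjoins an element $g$ with $g^p\in L_j$ for a prime $p$. A nontrivial step of the second kind has degree $p$. Otherwise $X^p-g^p$ would be reducible, so it would have a root in $L_j$. That root would differ from $g$ by a root of unity in $\mathcal M_0$, which is a constant in $\Bbbk$.

Let $k_j$ be the algebraic closure of $\Bbbk(x)$ in $L_j$. Transcendental steps leave it unchanged. Suppose a radical step has $k_{j+1}\ne k_j$. Since $p$ is prime, $L_{j+1}=L_jk_{j+1}$. In characteristic zero, $L_j$ is linearly disjoint over $k_j$ from an algebraic closure of $k_j$. Hence $[k_{j+1}:k_j]=p$.

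Write $g=\sum_ru_r\beta_r$, with $u_r\in L_j$ linearly independent over $k_j$ and with nonzero $\beta_r\in k_{j+1}$. Each $L_j$-embedding $\tau$ of $L_{j+1}$ into an algebraic closure multiplies $g$ by a $p$th root of unity $\zeta_\tau$. Linear disjointness gives $\tau\beta_1=\zeta_\tau\beta_1$.

Thus $\beta_1^p$ is fixed by every $\tau$, while $\beta_1$ is not. It follows that $\beta_1^p\in k_j$ and $k_{j+1}=k_j(\beta_1)$. The fields $k_j$ form the required chain. ∎
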